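# Tempered Overfitting of Hard Margin Boosting with Halfspaces and Rectified Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft margins entered linear programming boosting partly because hard margins behave badly on noisy data. We bound this effect from both sides in fixed dimension $d$, for inputs with a bounded density on a cube. The weak hypotheses are halfspaces, with $d\ge2$, or rectified linear units, with $d\ge3$. The results cover every ensemble whose margin is within a constant factor of the maximum. If the noise rate lies strictly between $0$ and $1/2$ on a set of positive probability, all such ensembles are inconsistent. Suppose further that the clean labels have a positive margin and are flipped at a constant rate $\eta$. Then, for large samples and up to powers of $\log(1/\eta)$, the error on clean labels lies between $\eta$ and $\eta^{d/(d+1)}$ for halfspaces, and between $\eta^{3/2}$ and $\eta^{d/(d+3)}$ for rectified units. For halfspaces, both exponents are attained by ensembles within a factor $O(\sqrt{\log(1/\eta)})$ of the maximum margin. The results apply to hard margin LPBoost, to AdaBoost over halfspaces run without stopping, and to wide two-layer ReLU networks of globally minimum norm.

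**Keywords:** Boosting, Linear Programming, Hard Margin, Label Noise, Tempered Overfitting

## 1. Introduction

Grove and Schuurmans (1998) maximized the minimum margin of an ensemble by linear programming and found that test error often became worse. Demiriz, Bennett and Shawe-Taylor (2002) replaced their program by a soft margin program, solved by the column generation algorithm LPBoost. They traced the difficulty to the sensitivity of hard margins to noise, but left open that hard margins might work well when the weak hypotheses are rich enough to separate the data. Such an ensemble could conceivably fit each wrong label on a region too small to matter.

The same question arises for AdaBoost (Breiman, 2004). With early stopping it is consistent (Bartlett & Traskin, 2007), while one-dimensional examples show that boosting forever can be suboptimal (Jiang, 2002). It also arises for neural networks, since a wide two-layer network of minimum norm is a hard margin ensemble of its hidden units (Wei et al., 2019).

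Mallinar et al. (2022) observed that interpolating networks often have an excess error that stays positive but is small when the noise is small. They called this *tempered* overfitting. Kornowski, Yehudai and Shamir (2023) proved it for two-layer ReLU classifiers on the line, proved benign overfitting in high dimension, and studied intermediate dimensions experimentally. Joshi, Vardi and Srebro (2024) treated regression on the line. In higher fixed dimension, inconsistency is known for kernel regression (Rakhlin & Zhai, 2019; Buchholz, 2022), and tempered overfitting for networks with a minimum number of binary weights (Harel et al., 2024). Recent results on $1$-norm interpolation concern high-dimensional linear regression (Barzilai & Shamir, 2026; Su et al., 2026). To our knowledge, neither inconsistency nor a tempered upper bound was known for maximum margin ensembles of halfspaces or rectified units in a fixed dimension above one.

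We prove both, for halfspaces when $d\ge2$ and for rectified units when $d\ge3$, under the assumptions given in Section 2. Section 3 bounds covering numbers of ensembles and of their differences between nearby points. Section 4 bounds the total weight needed to fit noise. These estimates have matching powers of the sample size, with no logarithm of it left over. In Section 5 we deduce that an ensemble of that weight cannot distinguish most mislabeled points from fresh points close to them, so it must misclassify those fresh points too. Section 6 gives the upper bound. Section 7 examines soft margins and the sharpness of the exponents.

## 2. Hard Margin LP for Classification

### 2.1. LP Formulation

Let $X=[0,1]^d$ and $\tilde x=(x,1)/\sqrt{d+1}$. For a unit vector $\theta\in\mathbb R^{d+1}$, let $\chi_\theta(x)$ be $1$ if $\theta\cdot\tilde x>0$ and $0$ otherwise. Our classes of weak hypotheses are

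$$H_0=\{\pm(2\chi_\theta-1)\},\qquad H_1=\{\pm(\theta\cdot\tilde x)\chi_\theta\}.$$

The first is binary and the second is confidence-rated. **Throughout, $k\in\{0,1\}$, $d\ge k+2$ and $\alpha=2k+1$.**

An ensemble is a finite sum $f=\sum_h a_hh$ with $h\in H_k$ and $a_h\ge0$. Its weight is $\sum_h a_h$. We write $F^k_W$ for the ensembles of weight at most $W$. For a training set $(x_1,y_1),\dots,(x_\ell,y_\ell)$, the hard margin LP is

$$W^*=\min\Big\{\sum_h a_h:\ y_i\sum_h a_hh(x_i)\ge1\ \ (i=1,\dots,\ell),\ \ a\ge0\Big\}.\tag{1}$$

The maximum normalized margin is $1/W^*$.

**Definition 2.1.** *For $K\ge1$, a $K$-solution is a feasible ensemble for (1) of weight at most $KW^*$.*

Up to rescaling, which does not affect predictions, this includes the following.

1. The output of column generation for the hard margin LP, once the largest edge is at most $K$ times the value of the restricted master problem.
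2. Every sufficiently late iterate of AdaBoost over $H_0$ with an exact base learner, with $K=3$. Its margin eventually exceeds any number below half the maximum (Schapire et al., 1998).
3. Any network $\sum_j v_j\max(0,w_j\cdot x+b_j)$ of width at least $\ell+1$ that globally minimizes the Euclidean norm of its parameters subject to unit margins. This is a $1$-solution over $H_1$ (Wei et al., 2019).

### 2.2. Properties of the Solutions

The examples are independent and identically distributed, and the input law $\mu$ has density at most $\Lambda$. Let $y^*$ be the Bayes rule and $\eta(x)=\Pr(y\ne y^*(x)\mid x)\le1/2$. Write $\operatorname{err}(f)$ for the error of $\operatorname{sgn}f$ and $\operatorname{err}^*$ for the Bayes error. The *clean error* is $e(f)=\mu(\operatorname{sgn}f\ne y^*)$. We have

$$\operatorname{err}(f)-\operatorname{err}^*=\int_{\operatorname{sgn}f\ne y^*}(1-2\eta(x))\,d\mu.\tag{2}$$

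"With high probability" means with probability tending to one as the sample size grows, all other parameters being fixed. Positive constants $c,C$ may change from line to line.

**Theorem 2.1 (Inconsistency).** *Suppose $\mu(0<\eta(x)<1/2)>0$. For every $K\ge1$ there is $c>0$, depending on $K$ and the distribution, such that with high probability every $K$-solution satisfies $\operatorname{err}(f)\ge\operatorname{err}^*+c$.*

**Theorem 2.2 (Tempered Overfitting).** *Suppose $\eta(x)=\eta\in(0,1/2)$ is constant, and some $f^*\in F^k_B$ satisfies $y^*f^*\ge1$ almost surely. There are $c,C$, depending only on $d,\Lambda,B$, such that for every $K\ge1$, with high probability every $K$-solution satisfies*

$$\frac{c\,\eta}{\big(K^2\log(K/\eta)\big)^d}\ \le\ e(f)\ \le\ C\,(K^2\eta)^{\frac d{d+1}}\log^2\frac1\eta\qquad(k=0),$$

$$\frac{c\,\eta^{3/2}}{K^d}\ \le\ e(f)\ \le\ C\,(K^2\eta)^{\frac d{d+3}}\log^2\frac1\eta\qquad(k=1).$$

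Since the bounds hold for all $K$-solutions at once, they do not depend on how the solver or base learner breaks ties.

## 3. Covering Numbers of Ensembles

Write $\mathcal N(A,\varepsilon)$ for the least number of balls of radius $\varepsilon$ that cover $A$, and $\operatorname{aco}G$ for the convex hull of $G\cup-G$.

### 3.1. Sums of Convex Hulls

The first lemma applies Maurey's sampling argument (Pisier, 1981) at many scales, in the manner of Carl (1997).

**Lemma 3.1.** *Let $\beta\in\{1,3\}$. For integers $j\ge j_0$, let $G_j$ be a set of at most $A2^{jd}$ vectors in a Hilbert space, each of norm at most $A2^{-j\beta/2}$. Let $\mathcal K$ be the closure of the set of finite sums $\sum_jg_j$ with $g_j\in\operatorname{aco}G_j$. For $W>0$ put $J=W^22^{-j_0\beta}$. Then, with $C=C(A,d,\varepsilon)$,*

$$\log\mathcal N(W\mathcal K,\varepsilon)\le CW^{2d/(d+\beta)},\tag{3}$$

$$\log\mathcal N(W\mathcal K,\varepsilon)\le CJ\log\big(2+2^{j_0d}/J\big).\tag{4}$$

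*Proof.* Fix a real number $j_1$ and a large constant $C_0$. Set

$$t_j=C_0W^22^{-j\beta+|j-j_1|/2},\qquad n_j=\lfloor t_j\rfloor .$$

Approximate a point of $W\operatorname{aco}G_j$ by $W$ times the average of $n_j$ independent samples from its representation, or by zero if $n_j=0$. For some choice of samples the error is at most

$$\frac{WA2^{-j\beta/2}}{\sqrt{\max(n_j,1)}}\le A\sqrt{2/C_0}\;2^{-|j-j_1|/4}.$$

For large $C_0$ these errors sum to at most $\varepsilon/2$.

There are at most $\binom{2|G_j|+n_j}{n_j}$ approximants at level $j$. With $M_j=2A2^{jd}$, the logarithm of this number is at most

$$\min\big\{t_j\log(e+eM_j/t_j),\ M_j\log(e+et_j/M_j)\big\}.$$

For (3), choose $j_1$ with $2^{j_1(d+\beta)}=W^2$. Use the first expression for $j\ge j_1$ and the second for $j<j_1$. Level $j$ contributes at most $C2^{j_1d}(1+|j-j_1|)2^{-|j-j_1|/2}$, and these terms sum to $C2^{j_1d}$.

For (4), choose $j_1=j_0$. The first expression increases with $t_j$, and $t_j\le C_0J2^{-(j-j_0)/2}$. Summing gives the claim. ∎

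The exponent in the next lemma is known (see Siegel & Xu, 2024, and, for halfspaces, Alon et al., 2023). We give a proof because we need uniformity in the measure and will reuse the construction.

**Lemma 3.2.** *For every probability measure $Q$ on $X$, covering numbers in $L_2(Q)$ satisfy*

$$\log\mathcal N(F^k_W,\varepsilon)\le C(d,\varepsilon)\,W^{2d/(d+\alpha)}.$$

*Proof.* Homogeneous halfspaces in $\mathbb R^{d+1}$ cut out $O(n^d)$ subsets of any $n$ points. By the packing lemma (Haussler, 1995; Matoušek, 1999, Section 5.3), they therefore have a $t$-net of size $O_d(t^{-d})$ for the disagreement probability under any probability measure. Put

$$\operatorname{dist}(\theta,\theta')=Q(\chi_\theta\ne\chi_{\theta'})+\operatorname{angle}(\theta,\theta')/\pi .$$

This is twice the disagreement probability under an equal mixture of the law of $\tilde x$ and the uniform law on the sphere. So it has $2^{-j}$-nets $\Theta_j$ of size at most $C2^{jd}$, for $j\ge0$.

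Assign to each point of $\Theta_j$ a nearest point of $\Theta_{j-1}$ as its parent. Given $\theta$ and a depth $n$, let $\theta_n$ be nearest to $\theta$ in $\Theta_n$, and let $\theta_{n-1},\dots,\theta_0$ be its ancestors. Both $\operatorname{dist}(\theta,\theta_j)$ and $\operatorname{dist}(\theta_j,\theta_{j-1})$ are at most $2^{1-j}$. Define

$$q_0=\chi_{\theta_0},\qquad q_j=\chi_{\theta_j}-\chi_{\theta_{j-1}}.$$

The function $q_j$ is determined by $\theta_j$ and has $\|q_j\|^2\le2^{1-j}$. The sum $\sum_{j\le n}q_j$ is within $2^{-n/2}$ of $\chi_\theta$.

For $k=0$, let $G_0$ consist of the functions $2q_0-1$, and let $G_j$ consist of the functions $2q_j$ for $j\ge1$.

For $k=1$, write

$$(\theta\cdot\tilde x)q_j=(\theta_j\cdot\tilde x)q_j+\sum_{r=1}^{d+1}(\theta-\theta_j)_r\,\tilde x_r\,q_j .$$

If $j\ge1$ and $q_j(x)\ne0$, then zero lies between $\theta_j\cdot\tilde x$ and $\theta_{j-1}\cdot\tilde x$. Hence $|\theta_j\cdot\tilde x|\le C2^{-j}$. Also $|\theta-\theta_j|\le C2^{-j}$. We may thus let $G_j$ consist of the functions $C(\theta_j\cdot\tilde x)q_j$ and $C2^{-j}\tilde x_rq_j$, whose norms are $O(2^{-3j/2})$.

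In both cases $H_k\subset\mathcal K$ with $\beta=\alpha$. Since $\mathcal K$ is convex and symmetric, $F^k_W\subset W\mathcal K$, and (3) applies. ∎

### 3.2. Local Differences

Consider $N$ groups of points $z_{i1},\dots,z_{iL}\in X$, each group lying in a cube of side $\sigma=2^{-j_0}\le1$. Define

$$(\Delta f)_{il}=f(z_{il})-f(z_{i1}),\qquad\|g\|^2=\frac1N\sum_{i,l}g_{il}^2 .$$

**Lemma 3.3.** *(a) If no halfspace splits more than $A\sigma N$ of the groups, then*

$$\log\mathcal N(\Delta F^0_W,\varepsilon)\le CW^2\sigma\,\log\Big(2+\frac1{W^2\sigma^{d+1}}\Big).$$

*(b) For any such groups, $\log\mathcal N(\Delta F^1_W,\varepsilon)\le C(W\sigma)^{2d/(d+1)}$.*

*The constants depend only on $d,L,\varepsilon$ and, in (a), on $A$.*

*Proof.* (a) Let $Q$ be uniform on the $NL$ points, so that $\|\Delta f\|\le C\|f\|_{L_2(Q)}$. Stop the chain in Lemma 3.2 at level $j_0$, which gives

$$\Delta\chi_{\theta_n}=\Delta\chi_{\theta_{j_0}}+\sum_{j_0<j\le n}\Delta q_j.$$

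By assumption the first term has squared norm at most $AL\sigma$. The later terms have squared norms $O(2^{-j})$. Since $\Delta$ annihilates constants, (4) applies with $\beta=1$.

(b) Differentiating each rectified unit along a segment gives

$$(\Delta f)_{il}=\sum_{r=1}^d(z_{il}-z_{i1})_r\int_0^1f_r\big(z_{i1}+t(z_{il}-z_{i1})\big)\,dt .$$

Here $f_r$ is obtained from $f$ by replacing each $(\theta\cdot\tilde x)\chi_\theta$ with $\theta_r\chi_\theta/\sqrt{d+1}$, where $\theta_r$ is the $r$th coordinate of $\theta$. Thus $\sigma f_r\in F^0_{W\sigma}$.

Let $Q$ be the average of the uniform laws on the $NL$ segments. By Jensen's inequality, the $r$th summand is the image of $\sigma f_r\in L_2(Q)$ under a linear map of norm at most $\sqrt L$. Apply Lemma 3.2 to each of the $d$ functions $\sigma f_r$, with accuracy $\varepsilon/(d\sqrt L)$. ∎

## 4. The Weight Needed to Fit Noise

We fit the wrong labels with small smooth bumps, as Rakhlin and Zhai (2019) did for kernels. The bumps are then converted into an ensemble by a known Sobolev embedding (see Mao et al., 2024), whose short proof we include. Set $s=(d+\alpha)/2$ and

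$$\|g\|_s^2=\int(1+|\xi|^2)^s|\hat g(\xi)|^2d\xi .$$

**Lemma 4.1.** *Let $g$ be smooth and compactly supported on $\mathbb R^d$, and let $Z\subset X$ be finite. There are ensembles of weight at most $C(d)\|g\|_s$ that equal $g$ on $Z$ and are arbitrarily close to $g$ in $L_2(\mu)$.*

*Proof.* Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}g_w(w\cdot x)\,dw$, where

$$g_w(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}|\tau|^{d-1}\hat g(\tau w)e^{i\tau t}d\tau .$$

Let $n_w^2=\sum_{i\le k+1}\|g_w^{(i)}\|^2_{L_2(\mathbb R)}$. By Plancherel's theorem,

$$\int n_w^2\,dw\le C\int(1+|\xi|^2)^{k+1}|\xi|^{d-1}|\hat g(\xi)|^2d\xi\le C\|g\|_s^2 .$$

Put $R=\sqrt d+1$. For $t=w\cdot x$ with $x\in X$, Taylor's formula reads

$$g_w(t)=\sum_{i\le k}g_w^{(i)}(-R)(t+R)^i+\int_{-R}^Rg_w^{(k+1)}(b)\,(t-b)^k\,\mathbf 1[t>b]\,db .$$

Each function of $x$ on the right is an ensemble of bounded weight. The coefficients have total absolute mass at most $Cn_w$, by the Cauchy–Schwarz and one-dimensional Sobolev inequalities. Integrating over $w$ gives $g=W\int h\,d\pi(h)$ on $X$, with $W\le C\|g\|_s$ and $\pi$ a probability measure on $H_k$.

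Partition $H_k$ into finitely many parts of small $L_2(\mu)$ diameter. On each part, the mean of the finite-dimensional vector $h|_Z$ is a finite convex combination of such vectors from that part. Substituting these combinations proves the lemma. ∎

**Lemma 4.2.** *Let finitely many smooth functions $\varphi_i$ be supported in open balls of radii $R_i\le1$, with no point in more than two balls. Suppose the derivatives of $\varphi_i$ of each order $j\le d+2$ are bounded by $A_iR_i^{-j}$. Then*

$$\Big\|\sum_i\varphi_i\Big\|_s^2\le C(d)\sum_iA_i^2R_i^{-\alpha}.$$

*Proof.* Let $g=\sum_i\varphi_i$ and $m=d+2>s$. For $t\ge1$, estimate the bumps with $R_i\ge1/t$ through their derivatives of order $m$, and the others in $L_2$. Bounded overlap gives

$$\int_{|\xi|\ge t}|\hat g|^2\le Ct^{-2m}\sum_{R_i\ge1/t}A_i^2R_i^{d-2m}+C\sum_{R_i<1/t}A_i^2R_i^d .$$

Multiply by $t^{2s-1}$, integrate over $t\ge1$, and add $\|g\|_{L_2}^2$. Bump $i$ contributes at most $CA_i^2R_i^{d-2s}=CA_i^2R_i^{-\alpha}$. ∎

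**Proposition 4.3.** *For arbitrary labels, with high probability*

$$(W^*)^2\le C(d,\Lambda)\,\ell^{1+\alpha/d}.\tag{5}$$

*Under the assumptions of Theorem 2.2, with high probability*

$$(W^*)^2\le C(d,\Lambda,B)\,\eta\,\ell^{1+\alpha/d}.\tag{6}$$

*Proof.* Put $r=\ell^{-1/d}$. Let $a_i$ and $b_i$ be the distances from $x_i$ to its nearest and its $(k+1)$st nearest neighbor, each truncated above at $r$. Set

$$T_i=(r/a_i)^{2k}\,(r/b_i).$$

Fix a smooth function $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Define

$$\varphi_i(x)=\psi\big(2(x-x_i)/b_i\big)\,L_i(x).$$

For $k=0$ take $L_i=1$. For $k=1$ take an affine function of slope at most $1/a_i$ that equals $1$ at $x_i$ and $0$ at its nearest neighbor. Then $\varphi_i$ is $1$ at $x_i$ and vanishes at all other sample points.

If $k+2$ of the supporting balls shared a point, the center $x_i$ of the largest would have $k+1$ neighbors closer than $b_i$. This is impossible, so Lemma 4.2 applies with $R_i=b_i/2$ and $A_i=C(b_i/a_i)^k$. By Lemma 4.1, we can prescribe any values in $[-1,1]$ on an index set $I$, and zero on the rest of the sample, using an ensemble of squared weight at most

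$$C\ell^{\alpha/d}\sum_{i\in I}T_i.\tag{7}$$

For $t\le1$, the density bound gives

$$\Pr(a_i<tr)\le Ct^d,\qquad\Pr(b_i<tr)\le Ct^{(k+1)d}.$$

It follows that $\mathbb ET_i^{1.1}\le C$. For $k=0$ this uses $1.1<d$. For $k=1$, Hölder's inequality with exponents $4/3$ and $4$ requires moments of $r/a_i$ and $r/b_i$ of orders $44/15<d$ and $4.4<2d$.

Suppose each index belongs to $I$ independently of the inputs and of the other indices, with a fixed probability $p\in(0,1]$. Truncating the $T_i$ at $\ell^{1/4}$ changes their sum by $o(\ell)$ in expectation. A point is among the two nearest neighbors of at most $C(d)$ others (Devroye et al., 1996, Chapter 11). So the Efron–Stein inequality bounds the variance of the truncated sum by $C\ell^{3/2}$. Hence $\sum_{i\in I}T_i\le Cp\ell$ with high probability.

Taking $p=1$ in (7) proves (5). For (6), start from $f^*$ and correct its values at the mislabeled points. Here $p=\eta$, and each correction has size at most $1+B$. ∎

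## 5. Lower Bound on the Error

The next proposition is the central step. An ensemble of limited weight that is confidently wrong at many random points must be wrong on a set of positive measure, and this measure does not shrink as the number of points grows.

**Proposition 5.1.** *Let $x_1,\dots,x_N$ be drawn independently from a law $\mu$ on $X$ with density at most $\Lambda$. Fix a measurable $y^*:X\to\{-1,1\}$ and numbers $\kappa\in(0,1]$ and $u\ge2$. Put $W^2=uN^{1+\alpha/d}$. With high probability, every $f\in F^k_W$ with $y^*(x_i)f(x_i)\le-1$ for at least $\kappa N$ indices satisfies*

$$\mu(y^*f<0)\ge\begin{cases}c\,(u\log u)^{-d},&k=0,\\ c\,u^{-d/2},&k=1,\end{cases}$$

*where $c=c(d,\Lambda,\kappa)$.*

*Proof.* Let $c_0\le1/2$ be a small constant depending on $d,\Lambda,\kappa$. Put $\delta=c_0/(u\log u)$ for $k=0$, and $\delta=c_0/\sqrt u$ for $k=1$. Choose $\sigma=2^{-j_0}$ with

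$$\tfrac12\delta N^{-1/d}<\sigma\le\delta N^{-1/d}.$$

Divide $X$ into cubes of side $\sigma$, and divide each cube into at most two *cells* according to $y^*$.

*Step 1: partners.* Let $L=\lceil8/\kappa\rceil$. For each $i$, draw $L-1$ independent *partners* from $\mu$ conditioned on the cell of $x_i$. List $x_i$ and its partners in random order as $z_{i1},\dots,z_{iL}$, and let $s_i$ be the position of $x_i$. Given their cell, these $L$ points are independent and identically distributed. Therefore, given the whole array $z$, the $s_i$ are independent and uniform on $\{1,\dots,L\}$.

*Step 2: a small cover.* Set $\varepsilon=\sqrt\kappa/4$. We claim that with high probability

$$\log\mathcal N(\Delta F^k_W,\varepsilon)\le\kappa^2N/64.\tag{8}$$

For $k=1$, Lemma 3.3(b) bounds the left side by $C(u\delta^2)^{d/(d+1)}N$. This suffices when $c_0$ is small.

For $k=0$, a halfspace can split group $i$ only if its boundary passes within $\sqrt d\,\sigma$ of $z_{i1}$. The corresponding slab has measure at most $C\sigma$. Slabs have finite VC dimension. By the Vapnik–Chervonenkis relative deviation bound, with high probability every such slab contains at most $C(\sigma N+\log N)$ of the points $z_{i1}$. Since $d\ge2$, we have $\sigma N/\log N\to\infty$. Lemma 3.3(a) now bounds the left side of (8) by

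$$Cu\delta N\log(2/\delta)\le Cc_0\log(1/c_0)\,N,$$

which again suffices.

*Step 3: few points can be picked out of their groups.* Say that $f$ *exposes* $i$ if $y^*f$ is smaller by at least $1$ at $x_i$ than at each of its partners. Condition on an array $z$ satisfying (8), and fix a cover of that size. Write $y_i^*$ for the common value of $y^*$ on group $i$.

Suppose $f\in F^k_W$ exposes at least $\kappa N/2$ indices, and let $g$ be a member of the cover within $\varepsilon$ of $\Delta f$. At most $4\varepsilon^2N=\kappa N/4$ groups contain a coordinate where $g$ and $\Delta f$ differ by $1/2$ or more. So for at least $\kappa N/4$ indices, $s_i$ is the unique minimizer of $l\mapsto y_i^*g_{il}$.

For a fixed $g$ these events are independent, and each has probability at most $1/L\le\kappa/8$. By Hoeffding's inequality, the probability that $\kappa N/4$ of them occur is at most $\exp(-\kappa^2N/32)$. A union bound over the cover shows that the event

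$$\mathcal E=\{\text{every }f\in F^k_W\text{ exposes fewer than }\kappa N/2\text{ indices}\}$$

holds with high probability.

*Step 4: from partners to measure.* By Markov's inequality, with high probability the points $x_1,\dots,x_N$ are such that $\mathcal E$ has conditional probability at least $1/2$. Fix such points and any $f$ as in the statement. Let $p_i$ be the conditional measure of $\{y^*f<0\}$ in the cell of $x_i$.

An index with $y^*(x_i)f(x_i)\le-1$ that is not exposed has a partner in $\{y^*f<0\}$. On $\mathcal E$ there are more than $\kappa N/2$ such indices. Taking expectations over the partners gives $(L-1)\sum_ip_i\ge\kappa N/4$. With $\lambda=\kappa/(12L)$, this implies

$$\sum_ip_i\ge3\lambda N.\tag{9}$$

We discard two sets of indices, neither depending on $f$.

* Cells of measure below $\lambda\sigma^d/4$ have total measure at most $\lambda/2$. With high probability they contain at most $\lambda N$ of the $x_i$.
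* A given $x_i$ shares its cell with another $x_j$ with probability at most $N\Lambda\sigma^d\le\Lambda\delta^d\le\lambda/2$. By the bounded differences inequality, with high probability at most $\lambda N$ points do so.

The remaining indices contribute at least $\lambda N$ to (9). Their cells are distinct, and each has measure at least $\lambda\sigma^d/4$. Hence

$$\mu(y^*f<0)\ge\lambda^2N\sigma^d/4\ge c\,\delta^d.\qquad∎$$

*Proof of Theorem 2.1.* Choose $\tau>0$ so that the region $U=\{\eta(x)\le1/2-\tau\}$ has $q=\int_U\eta\,d\mu>0$. Condition on the set of indices of the mislabeled points in $U$. With high probability there are $N\ge q\ell/2$ of them. These points are independent with law $d\mu'=q^{-1}\eta\mathbf 1_U\,d\mu$, which has density at most $\Lambda/q$.

By (5), with high probability every $K$-solution has squared weight at most $uN^{1+\alpha/d}$ for a fixed $u$. It also has $y^*f\le-1$ at all $N$ points. Proposition 5.1 with $\kappa=1$ gives $\mu'(y^*f<0)\ge c$. By (2), the excess error is at least $2\tau qc$. ∎

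*Proof of the lower bounds in Theorem 2.2.* The mislabeled points have law $\mu$, and with high probability there are $N\ge\eta\ell/2$ of them. By (6), Proposition 5.1 applies with $\kappa=1$ and $u=CK^2\eta^{-\alpha/d}$. Substituting this value gives both bounds. ∎

## 6. Upper Bound on the Error

We use two published results. Write $\mathcal N_\infty(F,n,\varepsilon)$ for the largest maximum-norm covering number of $F$ on $n$ points.

**Theorem 6.1** (Shawe-Taylor et al., 1998; see Demiriz et al., 2002, Theorem 2.1). *With probability at least $1-\delta$ over $n$ independent examples, every $f\in F$ with margin at least $1$ on all of them has error at most*

$$\frac2n\Big(\log_2\mathcal N_\infty(F,2n,1/4)+\log_2\frac2\delta\Big).$$

A set is *$\gamma$-shattered* if there are levels at its points such that every pattern of lying at least $\gamma$ above or below those levels is realized by a function in the class.

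**Theorem 6.2** (a weak form of Rudelson & Vershynin, 2006, Theorem 4.4). *There are absolute constants $\gamma_0,C>0$ with the following property. If a class $F$ of $[-1,1]$-valued functions $\gamma_0$-shatters no set of more than $v\ge1$ points, then*

$$\log\mathcal N_\infty(F,n,1/4)\le Cv\log^2(2+n/v).$$

It matters here that the logarithm involves $n/v$ rather than $n$, because our $v$ is proportional to the sample size.

*Proof of the upper bounds in Theorem 2.2.* Let $p=d/(d+\alpha)$ and $W^2=CK^2\eta\ell^{1+\alpha/d}$. By (6), with high probability all $K$-solutions lie in $F^k_W$.

Suppose $F^k_W$ $\gamma_0$-shatters $v$ points, and let $Q$ be uniform on them. There are $e^{cv}$ sign patterns at pairwise Hamming distance at least $v/4$. The corresponding functions are at least $\gamma_0$ apart in $L_2(Q)$. Lemma 3.2 therefore gives

$$v\le CW^{2p}\le C(K^2\eta)^p\,\ell .$$

Clipping the functions to $[-1,1]$ preserves this bound, their signs, and margins of at least $1$.

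Condition on the set of correctly labeled indices. With high probability it has size $n\ge\ell/3$, and these examples form an independent sample from $\mu$ labeled by $y^*$. Every $K$-solution has margin at least $1$ on them. Theorems 6.1 and 6.2, with $\delta=1/\ell$, give

$$e(f)\le C(K^2\eta)^p\log^2\big(2+(K^2\eta)^{-p}\big)+\frac{C\log\ell}{\ell}.$$

Since $K\ge1$ and $\eta<1/2$, this is at most $C(K^2\eta)^p\log^2(1/\eta)$ for large $\ell$. ∎

## 7. Soft Margins and Sharpness

### 7.1. How Soft the Margin Must Be

The program solved by LPBoost, with parameter $\nu\in(0,1)$, is

$$\max_{a,\xi\ge0,\ \rho}\ \rho-\frac1{\nu\ell}\sum_i\xi_i\quad\text{s.t.}\quad y_i\sum_ha_hh(x_i)+\xi_i\ge\rho,\qquad\sum_ha_h=1.\tag{10}$$

Proposition 5.1 shows that too little slack does not remove the inconsistency. Part (b) below is the analogue of a result of Steinwart (2003) for support vector machines, and is included for comparison.

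**Proposition 7.1.** *Let the noise rate be a constant $\eta\in(0,1/2)$.*

*(a) If $\nu<\eta$, there is $c>0$ such that with high probability every optimal ensemble of (10) has $e(f)\ge c$.*

*(b) If $\nu>2\eta$, then for each $\varepsilon>0$, with high probability every optimal ensemble has $\operatorname{err}(f)-\operatorname{err}^*\le\nu-2\eta+\varepsilon$.*

*Proof.* (a) The value of (10) is at least $1/W^*$, so $\rho\ge1/W^*$. At most $\nu\ell$ slacks are positive, since otherwise lowering $\rho$ would improve the objective. Thus $f/\rho$ has weight at most $W^*$ and margin at least $1$ on all but $\nu\ell$ points. Apply (5) and Proposition 5.1 to the $(\eta+o(1))\ell$ mislabeled points, with $\kappa=(1-\nu/\eta)/2$.

(b) The minimum hinge risk is $2\eta$, attained by $y^*$. So some smooth compactly supported function has hinge risk below $\nu$. By Lemma 4.1 and the law of large numbers, with high probability the value of (10) exceeds a constant $c>0$. At an optimum, $f/\rho$ then lies in $F^k_{1/c}$ and has empirical hinge risk below $\nu$.

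This class has Rademacher complexity $O(\ell^{-1/2})$, so the true hinge risk is at most $\nu+\varepsilon$ with high probability. Excess classification error is at most excess hinge risk (Zhang, 2004). ∎

### 7.2. The Exponents for Halfspaces

**Proposition 7.2.** *Let $k=0$, let $\mu$ be uniform, let $y^*=1$, and fix a noise rate $\eta\in(0,1/2)$. Put $K=C\sqrt{\log(1/\eta)}$. For large $\ell$, with probability at least $1/2$ there is a $K$-solution with $e(f)\le C\eta$ and another with $e(f)\ge c\eta^{d/(d+1)}$. The constants depend only on $d$.*

*Proof.* We first show that with high probability

$$(W^*)^2\ge c\,\eta\,\ell^{1+1/d}/\log(1/\eta).\tag{11}$$

Use dyadic cubes of side $\sigma\in(\ell^{-1/d}/2,\ell^{-1/d}]$. Consider those containing exactly two sample points, exactly one of them mislabeled. By computing the mean and applying the bounded differences inequality, with high probability there are $N\ge c\eta\ell$ such pairs. The slab bound in Step 2 above, applied to the mislabeled points, shows that no halfspace splits more than $C\sigma N$ pairs.

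Given the unordered pairs, the mislabeled members are independent and uniform. Let $W^2$ be the right side of (11), with $c$ small. By Lemma 3.3(a), $\Delta F^0_W$ has a $1/4$-cover of size at most $e^{N/16}$. A feasible ensemble in $F^0_W$ would expose every pair. Some member of the cover would then identify the mislabeled point in at least $3N/4$ pairs. This has probability at most $e^{N/16-N/8}$, which proves (11).

It now suffices to construct feasible ensembles of squared weight $O(\eta\ell^{1+1/d})$. Let $I$ be the set of mislabeled indices, and let $\varphi_i$ be the bumps from Proposition 4.3. The function $1-2\sum_{i\in I}\varphi_i$ fits the sample and equals $1$ outside a set of measure $O(\eta)$. Lemma 4.1 gives the first solution.

For the second, put $\omega=\eta^{d/(d+1)}$ and $n=\lceil\ell^{1/d}\log\ell\rceil$. Let $E$ be the set of points whose first coordinate, multiplied by $n$, has fractional part below $\omega$. It is a union of $n$ thin slabs of total measure $\omega$. Up to a null set, its indicator is an ensemble of weight $O(n)=o(\ell^{1/2+1/(2d)})$. A ball of radius $t\ge1/n$ meets $E$ in measure at most $C\omega t^d$.

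Let $R=c_1(\omega\ell)^{-1/d}$ for a small constant $c_1$. For $x_i\in E$, let $2R_i$ be the distance to the nearest other sample point in $E$, truncated at $R$. Integrating the lower tail of this distance gives

$$\mathbb E[R_i^{-1}\mid x_i]\le C\big(R^{-1}+\omega\ell R^{d-1}+\ell n^{1-d}\big)\le C/R .$$

Hence, with probability at least $3/4$,

$$\sum_{x_i\in E}R_i^{-1}\le C(\omega\ell)^{1+1/d}=C\eta\ell^{1+1/d}.$$

Define

$$g=1-2\cdot\mathbf 1_E+2\sum_{x_i\in E}\psi\big((x-x_i)/R_i\big)-4\sum_{i\in I}\varphi_i .$$

The bumps in the first sum have disjoint supports. The first three terms therefore add up to a value in $[1,3]$ at every sample point, and $g$ has margin at least $1$ on the sample.

With high probability those bumps cover at most $2\omega\ell\cdot C\omega R^d\le\omega/2$ of the measure of $E$. On the rest of $E$ we have $g\le-1$. Applying Lemmas 4.1 and 4.2 to the two sums gives the second solution. ∎

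Thus, for halfspaces, neither exponent of $\eta$ in Theorem 2.2 can be improved in a bound that depends polynomially on $K$.

## 8. Discussion and Extensions

For the classes studied here, being rich enough to separate the data does not make hard margin boosting consistent. A narrow correction around a mislabeled point requires more weight than a wide one. Maximizing the margin therefore forces the corrections to occupy a fixed fraction of the input space. The same economy of weight limits the damage when the noise rate is small.

Several questions remain. Proposition 7.2 concerns approximate solutions, and the exact optimum of (1) may have clean error of order $\eta$. For rectified units we do not claim that either exponent is sharp. The case $d=2$ is also open for them, because close pairs with opposite labels add a logarithm to our interpolation bound. For networks, our results require a norm within a constant factor of the global minimum and do not cover arbitrary stationary points of training. Finally, our constants depend on $d$, so they do not describe the transition to benign overfitting as the dimension grows.
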